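\documentclass[letterpaper,10pt,conference]{ieeeconf}
\let\proof\relax\let\endproof\relax
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\re}{\operatorname{Re}}

\title{When Does a Safe Controller Exist? A Positive Hautus Test for Delayed Positive Plants and Neural Network Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Positive Lur'e certificates verify a given neural network controller, but every plant they certify can also be handled by a constant gain. We determine when a safe controller exists at all. The plant is a positive linear system with state and input delays, and safety means preserving nonnegativity under all nonnegative inflows. For a known plant, a safe regulating output feedback exists if and only if the two Hautus matrices have full rank in the closed right half-plane and have sign-constrained one-sided inverses on the nonnegative real axis. A finite-dimensional linear controller then suffices. With full state measurement and the positivity constraint used by Lur'e certificates, the same test, applied plant by plant, determines whether one controller serves all unknown constant delays and all matrices in given intervals. For plants with one delay and a common leakage rate, we characterize delay-independent stabilizability by feedforward ReLU state feedback, and show that linear time-invariant controllers of any order achieve no more than constant gains. On a two-state plant, two neurons handle every coupling strength, while such linear controllers handle only a bounded range.
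\end{abstract}

\section{Introduction}
Concentrations, populations and queue lengths cannot be negative. A controller for such quantities has to drive them to the operating point without withdrawing more than is there, often through delayed channels and with an uncertain model.

Positive systems theory gives inexpensive certificates for this task. Building on the positive Aizerman theorem \cite{DGT}, Montazeri Hedesh and Siami enclose a neural network (NN) in a linear sector and obtain delay-independent tests under interval uncertainty \cite{HS}; see also \cite{HWS}. These tests are sufficient only. When they fail, one does not learn whether to improve the bound, train another network, or give up.

Existence results cover particular controller structures. Static state feedback reduces to a linear program \cite{RT}, and feedback from positive observers is studied in \cite{ORT}. For general dynamic controllers, the design of loops with a nonnegative impulse response is presented as an open problem in \cite{SL}. The closest result we know is Darbha's \cite{Dar}. It treats the reference response of a delay-free single-input single-output plant, where the obstruction is a real nonminimum-phase zero. Tests involving real eigenvalues also govern the open-loop control of convex processes \cite{AFO,EC}. That theory has no delays and no output feedback, and it uses a condition on the domain of the process. A performance separation between neural and linear controllers under input saturation is proved in \cite{CE}.

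This paper gives necessary and sufficient conditions for positive plants with delays. The contributions are as follows.

\textbf{1) A Positive Hautus Test}: For a known plant, we characterize the existence of a safe regulating output feedback among all causal controllers. The test separates into an actuator condition and a sensor condition. When it holds, a finite-dimensional linear time-invariant (LTI) controller started at rest suffices (Theorem~\ref{th:main}).

\textbf{2) Unknown Delays and Interval Uncertainty}: With full state measurement and the positivity constraint of \cite{HS}, one controller serves a family of plants with constant delays exactly when each member passes the test. The controller switches among recurrent ReLU networks (Theorem~\ref{th:robust}).

\textbf{3) Feedforward Networks}: For plants with one delay and a common leakage rate, we characterize when memoryless state feedback is safe and stabilizing for all delays, at a rate of order $1/(1+\tau)$. ReLU networks attain this limit, even for time-varying delays (Theorem~\ref{th:ffnn}).

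\textbf{4) Necessity of Nonlinearity}: On the same plants, delay-independent LTI controllers of any order do no better than constant gains (Theorem~\ref{th:lti}). The gap to ReLU networks is unbounded already with two states.

\subsection{Notation}
Inequalities between vectors or matrices are entrywise. A Metzler matrix has no negative entry off its diagonal. We write $\one$ for an all-ones column, $e_j$ for a unit vector, $|\cdot|$ for the $1$-norm, $\rho(\cdot)$ for the spectral radius, and $r^\pm=\max(\pm r,0)$. A hat denotes the Laplace transform and $\delta_t$ is the Dirac mass at $t$. Products of impulse responses are convolutions, and a rational function also stands for its impulse response. The letter $c$ denotes positive constants that may change between lines.

\section{Problem Statement and Motivation}
\subsection{Problem Description}
Consider, with $x\in\R^n$, $u\in\R^m$ and $\tau_i\ge0$,
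\begin{align}\label{eq:plant}
\dot x(t)&=A_0x(t)+\sum_{i=1}^{\ell}\big[A_ix(t-\tau_i)+B_iu(t-\tau_i)\big]+w(t),\nonumber\\
y(t)&=Cx(t),\qquad x(0)=x_0\ge0 .
\end{align}
The inflow $w\ge0$ is locally bounded and is not measured. We take $x=0$ and $u=0$ for $t<0$. A history with $A_ix+B_iu\ge0$ can be absorbed into $w$. The input may have either sign. The safety specification is
\begin{equation}\label{eq:safe}
Ex(t)+Du(t)\ge0\qquad\text{for almost all }t\ge0 .
\end{equation}

\begin{assumption}\label{as:pos}
$A_0$ is Metzler and $A_i,B_i,C,E,D\ge0$ for $i\ge1$. The rows of $G:=[E\ \ D]$ include those of $[I\ \ 0]$.
\end{assumption}

Thus \eqref{eq:safe} always contains $x\ge0$. The basic case is $E=I$, $D=0$.

\begin{definition}
A \emph{controller} is a causal map from $y$ to $u$ for which the loop has a unique solution on $[0,\infty)$, with $u$ locally bounded, for all $x_0\ge0$ and $w\ge0$. It is \emph{safe} if \eqref{eq:safe} holds for all such $x_0$ and $w$. It is \emph{regulating} if $x(t)\to0$ and $u(t)\to0$ whenever $w$ has compact support.
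\end{definition}

Controllers may be nonlinear, time-varying or infinite-dimensional. The dynamic controllers that we construct start from the zero state, and their internal states may have either sign.

\subsection{Why Sector Certificates Do Not Settle Existence}
For one delay, the certificate of \cite{HS} asks for a sector $\gamma_1y\le\Phi(y)\le\gamma_2y$, with $\gamma_1\le\gamma_2$, such that $A_1+B_1\gamma_1C\ge0$ and $A_0+A_1+B_1\gamma_2C$ is Hurwitz. The linear law $u=\gamma_2y$ then passes the same test. So the certificate cannot reach any plant on which a constant gain fails, however tight the sector is.

The classical Hautus test has the opposite defect: it is exact for stabilization but ignores safety. We show that it becomes exact for safe regulation once sign constraints are added at real frequencies.

\section{Preliminaries and Background}
\subsection{Positive Delay Systems}
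Define
\[
\Delta(s)=sI-A_0-\sum_{i=1}^\ell e^{-s\tau_i}A_i,\qquad
\cB(s)=\sum_{i=1}^\ell e^{-s\tau_i}B_i .
\]
For real $s$, the entries of $\Delta(s)$ are nondecreasing and those of $\cB(s)$ are nonincreasing. Let $\Gamma$ be the open-loop fundamental matrix, so that $\hat\Gamma=\Delta^{-1}$ for large $s$. Under Assumption~\ref{as:pos}, $\Gamma\ge0$. If $\lambda\ge0$ and $A_0+\lambda I\ge0$, then $e^{\lambda t}\Gamma(t)$ has a nonnegative derivative. Hence
\begin{equation}\label{eq:mono}
\Gamma(t-r)\le e^{\lambda r}\Gamma(t),\qquad 0\le r\le t .
\end{equation}

A linear retarded system with no characteristic root in $\re s\ge0$ is exponentially stable \cite{HVL}. We also use the following known result.

\begin{lemma}[\cite{Log}]\label{lem:stab}
If $[\Delta(s)\ \ \cB(s)]$ and $[\Delta(s)^\top\ \ C^\top]$ have rank $n$ whenever $\re s\ge0$, then some finite-dimensional LTI output feedback makes the closed loop of \eqref{eq:plant} exponentially stable.
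\end{lemma}

\subsection{ReLU Networks}
\begin{lemma}[\cite{Ovc}]\label{lem:relu}
A continuous piecewise linear function on $\R^n_+$ with finitely many pieces is a maximum of minima of its pieces.
\end{lemma}
Since $\max(a,b)=a+(b-a)^+$ and $a=a^+-(-a)^+$, such a function with homogeneous pieces is a bias-free ReLU feedforward network (FFNN). By a \emph{recurrent ReLU network} we mean a finite-dimensional linear filter followed by such an FFNN.

\section{Main Results}
We first prove a lemma that turns positivity at real frequencies into positivity in time. We then treat three configurations:
\begin{itemize}
\item[(C1)] a known plant under output feedback;
\item[(C2)] unknown delays and interval matrices under state feedback;
\item[(C3)] memoryless networks on plants with a common leakage rate.
\end{itemize}

\subsection{From Real Frequencies to Nonnegative Signals}
The idea is to use an exponential input whose exponent slowly decreases. The lemma is related to the Poincar\'e--P\'olya multiplier theorem and its convolution version \cite{DE}.

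\begin{lemma}\label{lem:sweep}
Let $h$ be a matrix measure on $[0,\infty)$ with $\int e^{\beta t}|h|(dt)<\infty$ for some $\beta>0$, and let $\sigma>0$. Suppose that for each $s\in[0,\sigma]$ some real vector $v$ satisfies $\hat h(s)v>0$. Let $q^0$ be locally bounded, with $e^{-\sigma t}q^0(t)\to v_\sigma$ and $\hat h(\sigma)v_\sigma>0$.

Then for every sufficiently small $\alpha>0$, and then every sufficiently large $T$, there is a locally bounded $q$ such that
\begin{enumerate}
\item $q=q^0$ on $[0,T]$;
\item $q(t)=q_\infty e^{-\alpha t}$ for $t\ge2T$, with a constant vector $q_\infty$;
\item $(h*q)(t)\ge ce^{-\alpha t}\one$ for $t\ge T$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality $\hat h(s)v>0$ is convex in $v$ and persists under small changes of $s$. For small $\alpha<\beta$, a partition of unity therefore gives a continuous $v(\cdot)$ on $[-\alpha,\sigma]$ with $\hat h(s)v(s)>0$ and $v(\sigma)=v_\sigma$.

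Let $\vartheta(0)=0$. Let $\dot\vartheta$ equal $\sigma$ on $[0,T]$, decrease linearly to $-\alpha$ on $[T,2T]$, and stay at $-\alpha$ afterwards. Set $q=q^0$ on $[0,T]$ and $q=e^{\vartheta}v(\dot\vartheta)$ after $T$. The function $\tilde q=e^{-\vartheta}q$ is bounded independently of $T$, and
\[
e^{-\vartheta(t)}(h*q)(t)=\int_{[0,t]}e^{\vartheta(t-r)-\vartheta(t)}\,h(dr)\,\tilde q(t-r).
\]
The exponential in the integrand is at most $e^{\alpha r}$. For fixed $r$, as $T\to\infty$,
\[
\vartheta(t-r)-\vartheta(t)+r\dot\vartheta(t)\to0,\qquad \tilde q(t-r)-v(\dot\vartheta(t))\to0,
\]
uniformly in $t\ge T$. By dominated convergence, the integral differs from $\hat h(\dot\vartheta(t))v(\dot\vartheta(t))$ by $o(1)$, uniformly in $t\ge T$. That vector is bounded below by $c\one$, and $\vartheta(t)\ge-\alpha t$.
\end{proof}

\subsection{C1: Known Plant, Output Feedback}
The \emph{positive Hautus test} has three parts.

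\textbf{(H1)} For all complex $s$ with $\re s\ge0$,
\[
\rank[\Delta(s)\ \ \cB(s)]=\rank[\Delta(s)^\top\ \ C^\top]=n .
\]

\textbf{(H2)} For every real $s\ge0$ there are real $X,U$ with
\[
\Delta(s)X-\cB(s)U=I,\qquad EX+DU\ge0 .
\]

\textbf{(H3)} For every real $s\ge0$ there are real $Y,L$ with
\[
Y\Delta(s)-LC=I,\qquad Y\ge0 .
\]

For each $s$, (H2) and (H3) are linear programs. Above the growth rate of $\Gamma$ they are solved by $X=Y=\Delta(s)^{-1}$, $U=0$, $L=0$. Hence only a compact interval of $s$ matters.

\begin{theorem}\label{th:main}
Under Assumption~\ref{as:pos}, the following are equivalent for a given plant \eqref{eq:plant}.
\begin{enumerate}
\item[(a)] Some controller is safe and regulating.
\item[(b)] Conditions (H1), (H2) and (H3) hold.
\item[(c)] Some finite-dimensional LTI controller, started at rest, is safe and makes the loop exponentially stable.
\end{enumerate}
\end{theorem}

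\begin{proof}
Clearly (c) implies (a).

\emph{Necessity: (a) implies (b).}
Take $x_0=e_j$, $w=0$ and $\re s\ge0$. Put $(X_T,U_T)=\int_0^Te^{-st}(x,u)\,dt$. Integrate \eqref{eq:plant} against $e^{-st}$. Since $(x,u)\to0$, the terms at the upper end vanish in the limit, so
\begin{equation}\label{eq:trunc}
\Delta(s)X_T-\cB(s)U_T\to e_j\qquad(T\to\infty).
\end{equation}
Subspaces are closed, so the first rank condition holds. For real $s$ we also have $EX_T+DU_T\ge0$. A linear image of a polyhedral cone is closed, which gives column $j$ of (H2).

If the second rank condition or (H3) fails, there is $v\ne0$ with $Cv=0$ of one of two kinds:
\begin{enumerate}
\item[(i)] $\Delta(s)v=0$ with $\re s\ge0$, and $\re v\neq0$ after scaling;
\item[(ii)] $s\ge0$ and $v$ are real, $\Delta(s)v\ge0$, and some $v_k<0$.
\end{enumerate}
The second kind comes from Farkas' lemma.

Let $(x,u)$ be the closed-loop solution with $x_0=\one$ and with $w=\one$ on $[0,\max_i\tau_i]$ and zero afterwards. Then $(x,u)\to0$. For $t\ge0$ put $\tilde x=x+\varepsilon\re(e^{st}v)$. The pair $(\tilde x,u)$ solves \eqref{eq:plant} with the inflow
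\[
w+\varepsilon\re\Big[e^{st}\Big(\Delta(s)v+\sum_{i:\,\tau_i>t}e^{-s\tau_i}A_iv\Big)\Big].
\]
For small $\varepsilon>0$, this inflow and $\tilde x(0)$ are nonnegative. As $C\tilde x=Cx$, the pair is a closed-loop solution. In case (i) its inflow has compact support but $\tilde x\not\to0$. In case (ii), $\tilde x_k$ is eventually negative. Both contradict (a).

\emph{Sufficiency: (b) implies (c).}
We use a Youla-type parametrization \cite{YJB}. One rank-one term will dominate the response after a time $T$, and the input response will be nonnegative before $T$.

\textbf{Step A: parametrization.}
Let $\xi$ be the state of the controller from Lemma~\ref{lem:stab}. With $\bar u=(u,\dot\xi)$ and $\bar y=(y,\xi)$, that controller reads $\bar u=K\bar y$ for a constant matrix $K$. Add a free signal $d$, so that $\bar u=K\bar y+d$. Treat $x_0$ as the inflow $x_0\delta_0$ and write $z=(x,u)$. Then
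\[
z=P_{11}w+P_{12}d,\qquad \bar y=P_{21}w+P_{22}d .
\]
For some $\beta>0$, each $P_{ij}$ is a function of order $e^{-\beta t}$, except that $P_{12}$ also has a Dirac mass at $0$. The closed-loop characteristic matrix is
\[
\diag(\Delta(s),sI)-\diag(\cB(s),I)\,K\diag(C,I).
\]
Wherever it is invertible, substitution gives two identities. If $\Delta(s)x=\cB(s)u$, then
\begin{equation}\label{eq:right}
\hat P_{12}(s)\big[(u,0)-K(Cx,0)\big]=(x,u).
\end{equation}
If the row vectors $\eta,\omega$ satisfy $\eta\Delta(s)=\omega C$, then
\begin{equation}\label{eq:left}
\big[(\omega,0)-(\eta\cB(s),0)K\big]\hat P_{21}(s)=\eta .
\end{equation}

\textbf{Step B: a nonnegative response on the actuator side.}
Fix $\sigma>0$ above the growth rate of $\Gamma$. Let $z^0=(x^0,u^0)$ be the open-loop trajectory from rest with $u^0=e^{\sigma t}\one$. Then $e^{-\sigma t}z^0(t)$ is nonnegative and increases to
\[
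z^\sigma=(x^\sigma,\one),\qquad x^\sigma=\Delta(\sigma)^{-1}\cB(\sigma)\one .
\]
Let $\cI$ be the support of $Gz^\sigma$. For $i\notin\cI$, the open-loop response from $u$ to $(Gz)_i$ is a nonnegative measure whose transform vanishes at $\sigma$. So $(Gz)_i$ does not depend on $u$.

For $s\in[0,\sigma]$ put
\begin{align*}
\pi&=\cB(s)\one-\Delta(s)x^\sigma\\
&=(\cB(s)-\cB(\sigma))\one+(\Delta(\sigma)-\Delta(s))x^\sigma\ge0 .
\end{align*}
With $X,U$ from (H2), the pair $(x,u)=z^\sigma+(X\pi,U\pi)$ satisfies $\Delta(s)x=\cB(s)u$ and $Ex+Du\ge Gz^\sigma$. By \eqref{eq:right}, Lemma~\ref{lem:sweep} applies to the rows $\cI$ of $GP_{12}$, with
\[
q^0=(u^0,0)-K(Cx^0,0).
\]
Note that $P_{12}q^0=z^0$. We obtain a column signal $q$ such that $b:=P_{12}q$ equals $z^0$ on $[0,T]$, and
\begin{equation}\label{eq:b}
Gb\ge0,\qquad (Gb)_i(t)\ge ce^{-\alpha t}\quad(i\in\cI,\ t\ge t_0).
\end{equation}
Here $t_0$ is any time after which $(Gz^0)_i>0$ for all $i\in\cI$. It does not depend on $T$.

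\textbf{Step C: a nonnegative response on the sensor side.}
Let $\eta^0=(e^{\sigma t}\one^\top)*C\Gamma$. Then $e^{-\sigma t}\eta^0(t)$ increases to $\eta^\sigma=\one^\top C\Delta(\sigma)^{-1}$. Let $\cJ$ be the support of $\eta^\sigma$. For $j\notin\cJ$ we have $C\Gamma e_j\equiv0$, and hence $P_{21}e_j\equiv0$.

For $s\in[0,\sigma]$ put $\pi'=\eta^\sigma(\Delta(\sigma)-\Delta(s))\ge0$. With $Y,L$ from (H3), the rows $\eta=\eta^\sigma+\pi'Y$ and $\omega=\one^\top+\pi'L$ satisfy $\eta\Delta(s)=\omega C$ and $\eta\ge\eta^\sigma$. By \eqref{eq:left}, Lemma~\ref{lem:sweep} applies to the transpose of the columns $\cJ$ of $P_{21}$, with initial signal
\[
f^0(t)=(e^{\sigma t}\one^\top,0)-\Big(\sum_i\eta^0(t-\tau_i)B_i,\ 0\Big)K .
\]
This signal satisfies $f^0P_{21}=\eta^0$. Apply the lemma with $3\alpha$ in place of $\alpha$. After increasing $t_0$ independently of $T$, we obtain a row signal $f=O(e^{-3\alpha t})$ such that $\eta:=fP_{21}$ satisfies
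\begin{equation}\label{eq:eta}
\eta\ge0,\qquad \eta_j(t)\ge ce^{-3\alpha t}\quad(j\in\cJ,\ t\ge t_0).
\end{equation}
We fix one $\alpha<\beta/3$ and one $T\ge2t_0+1$ that work in both steps.

\textbf{Step D: a nonnegative closed loop.}
The static law $u=\one\one^\top y$ corresponds to $\bar u=K_+\bar y$ with $K_+=\diag(\one\one^\top,0)$. It is reproduced by $d=Q_+P_{21}w$, where
\[
Q_+=\big(I-(K_+-K)P_{22}\big)^{-1}(K_+-K).
\]
The inverse is a Volterra resolvent, so $Q_+$ is a Dirac mass plus a locally bounded function. Let $Q_0$ be its restriction to $[0,T]$, and set $Q=Q_0+M\,q*f$ with $M>0$. The choice $d=QP_{21}w$ gives the response from $w$ to $z$
\[
R=R_0+M\,b*\eta,\qquad R_0=P_{11}+P_{12}Q_0P_{21}=O(e^{-\beta t}).
\]

On $[0,T]$, $R_0$ is the response of the static law, whose state response is at least $\Gamma$. Also $b*\eta\ge0$ there. So the input block $R_u$ of $R$ satisfies
\begin{equation}\label{eq:early}
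R_u(t)\ge\one\one^\top C\Gamma(t),\qquad 0\le t\le T .
\end{equation}
For $t\ge T$, restrict the integral defining $Gb*\eta$ to arguments of $\eta$ in $[t_0,t_0+1]$. By \eqref{eq:b} and \eqref{eq:eta}, its entries in $\cI\times\cJ$ are at least $ce^{-\alpha t}$. Fix $M$ so large that
\begin{equation}\label{eq:late}
(GR)_{ij}(t)\ge e^{-\alpha t},\qquad t\ge T,\ (i,j)\in\cI\times\cJ .
\end{equation}
If $i\notin\cI$ or $j\notin\cJ$, entry $(i,j)$ equals $(E\Gamma)_{ij}\ge0$ under every LTI controller.

\textbf{Step E: finite dimension.}
Let $\mathcal A$ be the convolution algebra of measures $a\delta_0+g$ with norm $|a|+\int e^{2\alpha t}|g(t)|\,dt$. Proper rational functions with poles in $\re s<-2\alpha$ are dense in $\mathcal A$, because the functions $e^{-kt}$, $k\ge1$, span a dense subspace of $L^1$.

The function $q(t)-q_\infty e^{-\alpha t}$ has compact support. Hence
\[
Q=Q_1+q_\infty(s+\alpha)^{-1}Q_2,
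\]
where $Q_1$ and the row $Q_2=Mf$ have entries in $\mathcal A$. Take such rational approximations $\tilde Q_1,\tilde Q_2,\tilde P_{22}$ of $Q_1,Q_2,P_{22}$, the last two strictly proper. Complete $\bar u=K\bar y+d$ to a finite-dimensional controller by
\[
\nu=\bar y-\tilde P_{22}d,\quad d=\tilde Q_1\nu+q_\infty\zeta,\quad \dot\zeta=-\alpha'\zeta+\tilde Q_2\nu .
\]
The scalar $\alpha'$ is chosen to keep the dominant pole at $-\alpha$. Put
\[
\Xi=P_{22}-\tilde P_{22},\quad S=(I-\Xi\tilde Q_1)^{-1},\quad \psi=\tilde Q_2S\Xi q_\infty,
\]
and let $\alpha'=\alpha+\hat\psi(-\alpha)$. Then
\[
s+\alpha'-\hat\psi(s)=(s+\alpha)(1-\hat\chi(s)),
\]
where $\chi(t)=-\int_t^\infty e^{\alpha(r-t)}\psi(r)\,dr$. Fubini's theorem gives $\|\chi\|_{\mathcal A}\le\|\psi\|_{\mathcal A}/\alpha$. Since $\nu=P_{21}w+\Xi d$, solving the loop yields $d=Q'P_{21}w$ with
\[
Q'=\tilde Q_1S+(I+\tilde Q_1S\Xi)\,q_\infty(s+\alpha)^{-1}(1-\chi)^{-1}\tilde Q_2S .
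\]
As the approximation errors tend to zero, $S\to I$ and $\chi\to0$ in $\mathcal A$. Thus
\[
Q'-Q=Z_1+(s+\alpha)^{-1}Z_2,\qquad \|Z_1\|_{\mathcal A}+\|Z_2\|_{\mathcal A}\to0 .
\]

Let $R'$ be the new response, so that $R'-R=P_{12}(Q'-Q)P_{21}$. Since $P_{21}=O(e^{-\beta t})$, we have $\sup_te^{\alpha t}|R'(t)-R(t)|\to0$. By \eqref{eq:late} and the sentence after it, $GR'\ge0$ on $[T,\infty)$ once the errors are small.

For $[0,T]$, note that $P_{21}=Z*C\Gamma$ for a fixed locally finite measure $Z$, because the loop is driven by $w$ only through the open-loop output $C\Gamma*w$. Hence $R'-R$ is the convolution of $C\Gamma$ with a measure whose total variation on $[0,T]$ tends to zero. By \eqref{eq:mono}, the entries of $R'_u(t)-R_u(t)$ are bounded in modulus by those of $o(1)\,\one\one^\top C\Gamma(t)$, uniformly on $[0,T]$. So \eqref{eq:early} gives $R'_u\ge0$ on $[0,T]$. The plant is positive, and therefore $GR'\ge0$ there too. Since $z=R'x_0+R'*w$, the controller is safe.

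Finally, consider an exponential solution of the unforced loop with $\re s\ge0$. The stabilized plant and the three rational blocks, realized minimally, have no mode at $s$. So $\nu=\hat S\hat\Xi q_\infty\zeta$ and $(s+\alpha)(1-\hat\chi(s))\zeta=0$. Hence $\zeta=0$, then $\nu=0$ and $d=0$, and all states vanish. The loop is retarded, so it is exponentially stable.
\end{proof}

Condition (H2) does not involve $C$, and (H3) does not involve the $B_i$. Theorem~\ref{th:main} is therefore a separation principle: actuators and sensors can be tested independently.

\subsection{C2: Unknown Delays and Interval Uncertainty}
Let $C=I$ and $\underline A_i\le A_i\le\overline A_i$ for $i=0,\dots,\ell$. Assume that $\underline A_0$ is Metzler and $\underline A_i,B_i\ge0$ for $i\ge1$. As specification \eqref{eq:safe} we take the positivity constraint underlying \cite{HS}:
\begin{equation}\label{eq:cone}
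x\ge0,\qquad \underline A_ix+B_iu\ge0\quad(i=1,\dots,\ell).
\end{equation}

\begin{remark}
If $\underline A_0$ is Hurwitz, \eqref{eq:cone} is forced by requiring $x\ge0$ for all plants in the intervals and all bounded piecewise constant delays. Suppose an entry of $g=\underline A_ix+B_iu$ is negative on a set of positive measure. Then for some $t_0$ and $\varepsilon$, the vector $\int_0^\varepsilon e^{\underline A_0(\varepsilon-r)}g(t_0+r)\,dr$ has a negative entry. Up to time $t_0+\varepsilon$, the same trajectory occurs in the lower-endpoint plant with a larger inflow. Now stop the inflow, and make all delays so long that only the zero history is read, until $x$ is negligible. Then let channel $i$ read $[t_0,t_0+\varepsilon]$ again. A state becomes negative.
\end{remark}

Let $\Theta$ be any set of plants $\theta=(A_0,\dots,A_\ell,\tau_1,\dots,\tau_\ell)$ with matrices in these intervals and constant delays $\tau_i\ge0$. It may contain all of them.

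\begin{theorem}\label{th:robust}
In this setting, one controller is safe for \eqref{eq:cone} and regulating for every $\theta\in\Theta$ if and only if every $\theta\in\Theta$ satisfies (H1) and (H2).

The controller can be chosen to switch among countably many recurrent ReLU networks, and among finitely many if $\Theta$ is compact. It switches finitely often whenever $w$ is integrable.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{th:main}. For sufficiency, note that (H3) holds with $Y=0$ and $L=-I$.

\emph{A ReLU layer that is safe for every plant.}
For $\theta\in\Theta$ take the controller of Theorem~\ref{th:main}(c), with state $\xi$ and output $v$. Let $N_\theta$ apply
\[
u=v+\mu\one,\qquad \mu=\max_{k:\,(D\one)_k>0}\frac{(Ex+Dv)_k^-}{(D\one)_k},
\]
with $\mu=0$ if $D=0$. This is a recurrent ReLU network. Each row of $\underline A_ix+B_iu$ is now either nonnegative by construction or equal to that row of $\underline A_ix$. So, for any plant in the intervals, $x$ solves a positive linear delay equation with nonnegative forcing. Hence \eqref{eq:cone} holds.

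\emph{Stability near $\theta$.}
Let $R\in L^1$ be the response from the inflow to $(x,v,\xi)$ in the linear loop for $\theta$. Define
\[
\mathsf A_\theta=[A_0\ \ 0]\delta_0+\sum_i[A_i\ \ B_i]\delta_{\tau_i}.
\]
When $N_\theta$ acts on a plant $\theta'$, the signals $(x,v,\xi)$ solve that linear loop with inflow
\[
\Big[w+\sum_iB_i\one\,\mu(t-\tau_i)\Big]+(\mathsf A_{\theta'}-\mathsf A_\theta)*(x,u),
\]
where the $\tau_i$ are those of $\theta$. Translation is continuous in $L^1$, so
\[
\varepsilon:=\|R*(\mathsf A_{\theta'}-\mathsf A_\theta)\|_{L^1}\to0\qquad(\theta'\to\theta).
\]
The bracketed inflow and $x_0$ are nonnegative, so their contribution to $Ex+Dv$ is nonnegative. Only the last term can activate the ReLU layer. In the norm of $L^1[0,t]$, with $c$ independent of $t$ and $\theta'$,
\begin{align*}
\|\mu\|&\le c\varepsilon\|(x,u)\|,\\
\|(x,u,\xi)\|&\le c\big(|x_0|+\|w\|+\|\mu\|+\varepsilon\|(x,u)\|\big).
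\end{align*}
Therefore, for all $\theta'$ in a neighborhood of $\theta$,
\begin{equation}\label{eq:gain}
\|(x,u,\xi)\|\le c_\theta\big(|x_0|+\|w\|\big).
\end{equation}

\emph{Switching.}
We use a search through a prearranged list, as in \cite{Mar,FB}. Countably many of these neighborhoods cover $\Theta$, and finitely many do if $\Theta$ is compact. List the corresponding networks as $N_1,N_2,\dots$, with each occurring infinitely often. Let
\[
J(t)=1+\int_0^t|(x,u,\xi)|\,dr,
\]
where $\xi$ is the state of the active network. Run $N_k$, started at rest at the switching time $t_k$, while $k!\le J<(k+1)!$. The safety argument above is unaffected by switching.

Let $w$ be integrable. By \eqref{eq:cone}, the history before $t_k$ acts after $t_k$ as an extra nonnegative inflow. By \eqref{eq:plant}, its integral and $|x(t_k)|$ are at most $c(|x_0|+\|w\|_{L^1}+k!)$, with $c$ independent of $k$. The true plant lies in the neighborhood of one network. Whenever that network is used as $N_k$, \eqref{eq:gain} gives
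\[
J\le c'\big(|x_0|+\|w\|_{L^1}+k!\big),
\]
again with $c'$ independent of $k$. For large $k$ this is below $(k+1)!$, so switching stops and $J$ stays bounded.

Each network is globally Lipschitz. Applying the preceding bound to truncations of $w$ shows that solutions exist for all time for every admissible $w$. For integrable $w$, the signals $x,\xi,\dot x,\dot\xi$ are integrable after the last switch. Thus $x$ and $\xi$ tend to zero, and so does $u$.
\end{proof}

\subsection{C3: Feedforward Networks and LTI Controllers}
Consider now a common leakage rate $a>0$ and one delay:
\begin{equation}\label{eq:leak}
\dot x(t)=-ax(t)+Ax(t-\tau)+Bu(t-\tau),\quad A,B\ge0 .
\end{equation}
For a memoryless law $u=\Phi(x)$ we allow any continuous history $\varphi\ge0$. We ask for constants $M,\kappa>0$, independent of $\tau$ and $\varphi$, such that
\begin{equation}\label{eq:rate}
x(t)\ge0,\qquad |x(t)|\le Me^{-\kappa t/(1+\tau)}\sup|\varphi| .
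\end{equation}

\begin{theorem}\label{th:ffnn}
For \eqref{eq:leak}, the following are equivalent.
\begin{enumerate}
\item[(a)] Some locally Lipschitz $\Phi$ with $\Phi(0)=0$ achieves \eqref{eq:rate} for all constant delays.
\item[(b)] $\rank[rI-A\ \ B]=n$ for all complex $r$ with $|r|\ge a$, and for every real $r\ge a$ there are $X\ge0$ and $U$ with $(rI-A)X-BU=I$.
\item[(c)] Some bias-free ReLU FFNN satisfies $Ax+B\Phi(x)\ge0$ on $\R^n_+$ and achieves \eqref{eq:rate} for every $\tau$ and all measurable time-varying delays bounded by $\tau$. It still does so when arbitrary sufficiently small nonnegative matrices are added to $-aI$ and $A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescale time so that $a=1$. Clearly (c) implies (a).

\emph{(a) implies (b).}
The real condition follows from \eqref{eq:trunc} with $\tau=0$ and $r=s+1$. Suppose that $\lambda^*[rI-A\ \ B]=0$ with $\lambda\ne0$ and $|r|\ge1$. Then $\zeta=\lambda^*x$ satisfies
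\[
\dot\zeta=-\zeta+r\zeta(t-\tau).
\]
The histories $\lambda^*\varphi$ with $\varphi\ge0$ span all continuous complex histories. By \eqref{eq:rate}, every characteristic root therefore has $\re s\le-\kappa/(1+\tau)$.

With $s=\nu/\tau$, the characteristic equation is $(1+\nu/\tau)e^\nu=r$. By the implicit function theorem it has a root $\nu\to\log r$ as $\tau\to\infty$. Since $\re\log r\ge0$, this contradicts $\re\nu\le-\kappa\tau/(1+\tau)$.

\emph{(b) implies (c).}
We first steer each $e_j$ to zero inside the orthant for the recursion $x_{k+1}=Ax_k+Bu_k$. When $B\one>0$, this step falls under the known theory of convex processes \cite{EC}. Lemma~\ref{lem:sweep} covers every $B\ge0$.

Choose $K$ with $\rho(A+BK)<1$, and $\sigma>0$ with $e^\sigma>\rho(A)$. Let $x^\sigma=(e^\sigma I-A)^{-1}B\one$, with support $\cI$. States outside $\cI$ do not depend on the input. Put
\[
h=\sum_{k\ge0}(A+BK)^kB\,\delta_{k+1}.
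\]
For $r=e^s\in[1,e^\sigma]$, the pair
\[
(x,u)=(x^\sigma,\one)+(e^\sigma-r)(Xx^\sigma,Ux^\sigma)
\]
satisfies $(rI-A)x=Bu$ and $x\ge x^\sigma$. Hence $\hat h(s)(u-Kx)=x$.

Apply Lemma~\ref{lem:sweep} to the rows $\cI$ of $h$, with $q^0=u^0-Kx^0$. Here $u^0=e^{\sigma t}\one$ and $x^0=\sum_kA^kB\,\delta_{k+1}*u^0$. Take $T$ an integer and $e^{-\alpha}>\rho(A+BK)$. Sampling $h*q$ at the integers gives a nonnegative trajectory $b_k$ of the recursion with $b_0=0$ and $b_k\to0$. Its entries in $\cI$ are at least $ce^{-\alpha k}$ for $k\ge T$.

Starting from $e_j$, use $u_k=0$ for $k<T$ and $u_k=Kx_k$ afterwards. This trajectory is $O(e^{-\alpha k})$, and it is nonnegative for $k\le T$ and outside $\cI$. Adding a large multiple of $b$ gives a nonnegative trajectory $x_{j,k}\to0$ from $e_j$, with inputs $u_{j,k}$.

Next we interpolate these inputs, following the vertex construction of \cite{GC}. Choose $N\ge1$ with $|x_{j,N}|\le1/2$ for all $j$, and put $\varrho=2^{-1/N}$. Let $\Omega$ be the convex hull of $0$ and the points $v_{j,k}=\varrho^{-k}x_{j,k}$, $0\le k<N$. It contains every $e_j$, and hence every $2x_{j,N}$. So
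\[
Av_{j,k}+B\varrho^{-k}u_{j,k}\in\varrho\,\Omega .
\]
The gauge $W$ of $\Omega$ is sublinear on $\R^n_+$ and satisfies $c|x|\le W(x)\le|x|$.

Triangulate compatibly the facets of $\Omega$ that do not contain $0$, without adding vertices. The cones over the simplices cover $\R^n_+$. At each nonzero vertex choose one representation $v_{j,k}$, set $\Phi(v_{j,k})=\varrho^{-k}u_{j,k}$, and extend linearly on each cone. By Lemma~\ref{lem:relu}, $\Phi$ is a bias-free ReLU FFNN. The coefficients of $x$ in its cone sum to $W(x)$. Therefore $F(x)=Ax+B\Phi(x)$ satisfies
\[
F(x)\ge0,\qquad W(F(x))\le\varrho W(x).
\]

The loop is thus positive, also after nonnegative perturbations of $-I$ and $A$. If these are small, variation of constants and sublinearity give, for $V(t)=W(x(t))$ and some $\varrho'<1$,
\[
V(t)\le e^{-t}V(0)+\varrho'\int_0^te^{-(t-r)}\sup_{[r-\tau,r]}V\,dr .
\]
Choose $\kappa>0$ with $\varrho'e^\kappa<1-\kappa$ and put $\nu=\kappa/(1+\tau)$. Let $V_0$ exceed $V$ on the history. At a first time with $V(t)=V_0e^{-\nu t}$, the right side would be strictly less than
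\[
V_0e^{-t}+V_0(e^{-\nu t}-e^{-t})=V_0e^{-\nu t},
\]
which is impossible. This proves \eqref{eq:rate}.
\end{proof}

\begin{corollary}
Consider $\dot x=Ax+Bu$ with $A$ Metzler, $B\ge0$, $C=E=I$ and $D=0$. A bias-free ReLU FFNN makes the loop positive and exponentially stable on $\R^n_+$ if and only if (H1) and (H2) hold.
\end{corollary}

\begin{proof}
Necessity follows from \eqref{eq:trunc}. For sufficiency, take $a$ so large that $A+aI\ge0$ and $|\lambda+a|<a$ for each uncontrollable eigenvalue $\lambda$. Apply Theorem~\ref{th:ffnn} to $A+aI$ with $\tau=0$.
\end{proof}

For a known delay, Theorem~\ref{th:main} shows that linear memory does as well as any nonlinearity. This fails when the delay is unknown.

\begin{theorem}\label{th:lti}
Let $u=\mathsf K*(Cx)$ in \eqref{eq:leak}, where $\mathsf K$ is any locally finite matrix measure on $[0,\infty)$. Suppose that for every constant $\tau\ge0$ and every $x_0\ge0$, the state with zero history is nonnegative and integrable. Then some constant $K$ satisfies
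\[
A+BKC\ge0,\qquad \rho(A+BKC)<a .
\]
\end{theorem}

\begin{proof}
Put $g(t)=e^{-at}$, $\mathsf M=A\delta_0+B\mathsf KC$ and $N=g*\mathsf M*g$. The matrix solution with $X(0)=I$ satisfies
\[
X=gI+\delta_\tau*g*\mathsf M*X .
\]
For $0\le t<\tau$ this gives $X(\tau+t)=g(\tau+t)I+N(t)$. Letting $\tau\to\infty$ shows that $N\ge0$.

Now fix $\tau$ and convolve the equation with $g$:
\[
g*X=(g*g)I+\delta_\tau*N*X .
\]
All terms are nonnegative. With $\bar X=\int X$ and $\bar M=a^2\int N$, Tonelli's theorem gives $a\bar X=I+\bar M\bar X$. The diagonal of $\bar X$ is positive, so $\bar M$ is finite. The vector $v=\bar X\one>0$ satisfies $\bar Mv<av$, and hence $\rho(\bar M)<a$.

Finally, $N(t)-te^{-at}A$ lies in the subspace of matrices $BKC$ for every $t$. Integrating gives $\bar M=A+BKC$ for some $K$.
\end{proof}

Conversely, such a gain passes the certificate of \cite{HS}. On the plants \eqref{eq:leak}, that certificate therefore reaches exactly the plants that delay-independent LTI control can handle.

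\section{Examples}
\paragraph*{\textbf{C1) Known plants}}
Take $E=I$ and $D=0$. The plant $\dot x=x+u(t-\tau)+w$, $y=x$, passes the test with $X=Y=0$. So for each known $\tau$, a finite-dimensional controller stabilizes it and keeps $x\ge0$.

The plant $\dot x=\diag(1,2)x+\one u+w$ is controllable and satisfies (H2) at $s=0$. At $s=3/2$, the second column of (H2) requires $-(x_1+x_2)/2=1$ with $x\ge0$. No controller is safe and regulating, so testing at $s=0$ alone is not enough.

The plant $\dot x_1=x_2+u+w_1$, $\dot x_2=x_1-x_2+w_2$ is safely stabilized by $u=-x_1-x_2$. With $y=x_2$ it is observable, but $v=-e_1$ satisfies $Cv=0$ and $\Delta(0)v\ge0$. Thus (H3) fails, and no safe regulating output feedback exists.

\paragraph*{\textbf{C2) Unknown delay and coupling}}
Consider \eqref{eq:leak} with
\begin{equation}\label{eq:ex}
a=1,\qquad A=\gamma\begin{bmatrix}0&1\\2&0\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix}.
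\end{equation}
Let $\tau\ge0$ and $\gamma\in[\underline\gamma,\underline\gamma+\frac12]$ be unknown, with any $\underline\gamma>0$. The pair $(A,B)$ is controllable, so (H1) holds.

For real $s\ge0$ put $r=(s+1)e^{s\tau}\ge1$. The vectors $x=(r+\gamma,r+2\gamma)$ and $u=r^2-2\gamma^2$ solve $\Delta(s)x=\cB(s)u$, and
\[
\underline Ax+Bu\ge\begin{bmatrix}r(r-\frac12)+\gamma(r-1)\\ r(r-1)+\gamma(2r-1)\end{bmatrix}>0 .
\]
Adding large multiples of $(x,u)$ to the columns of any right inverse gives (H2). By Theorem~\ref{th:robust}, one state feedback serves the whole family.

\paragraph*{\textbf{C3) Two neurons against all LTI controllers}}
In \eqref{eq:ex}, $A+BK\ge0$ forces $K\ge0$, so $\rho(A+BK)\ge\sqrt2\gamma$. By Theorem~\ref{th:lti}, for $\gamma\ge1/\sqrt2$ no LTI controller keeps the state nonnegative and integrable for all constant delays. The sector certificate of \cite{HS} then accepts no controller either.

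Now take
\[
\Phi(x)=2\gamma\,(\eta^+-x_1^+),\qquad \eta=2x_1-x_2 .
\]
On the orthant, $Ax+B\Phi(x)=\gamma(|\eta|,\,2\eta^+)\ge0$, and
\[
\dot\eta(t)=-\eta(t)+2\gamma\,\eta^-(t-\tau(t)).
\]
Hence $\eta^-(t)\le e^{-t}\eta^-(0)$. It follows that $\eta$, and then $x$, decay exponentially. This holds for every $\gamma>0$ and every bounded time-varying delay.

\section{Conclusion}
For known positive plants with delays, safe regulation by output feedback is possible exactly when the positive Hautus test holds. With full state measurement and the constraint \eqref{eq:cone}, the same test settles unknown constant delays and interval uncertainty. For a common leakage rate and one unknown delay, ReLU networks attain the limit of memoryless state feedback, and they can exceed the reach of all LTI controllers by an unbounded margin.

These are existence results. They do not bound the order of the controllers, the size of the networks, or the transients of the switching scheme. Output feedback for unknown plants, and memoryless delay-independent feedback for a general Metzler matrix $A_0$, are not characterized here.

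\begin{thebibliography}{99}
\bibitem{DGT} R. Drummond, C. Guiver, and M. C. Turner, ``Aizerman conjectures for a class of multivariate positive systems,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{HS} H. Montazeri Hedesh and M. Siami, ``Delay-independent safe control with neural networks: Positive Lur'e certificates for risk-aware autonomy,'' arXiv:2510.06661, 2025.
\bibitem{HWS} H. Montazeri Hedesh, M. K. Wafi, and M. Siami, ``Local stability and region of attraction analysis for neural network feedback systems under positivity constraints,'' arXiv:2505.22889, 2025.
\bibitem{RT} M. Ait Rami and F. Tadeo, ``Controller synthesis for positive linear systems with bounded controls,'' \emph{IEEE Trans. Circuits Syst. II}, vol. 54, 2007.
\bibitem{ORT} D. Ohlin, A. Rantzer, and E. Tegling, ``Positive observers revisited,'' arXiv:2603.22924, 2026.
\bibitem{SL} A. Schwab and J. Lunze, ``How to design externally positive feedback loops -- an open problem of control theory,'' \emph{at -- Automatisierungstechnik}, vol. 68, 2020.
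\bibitem{Dar} S. Darbha, ``On the synthesis of controllers for continuous time LTI systems that achieve a non-negative impulse response,'' \emph{Automatica}, vol. 39, 2003.
\bibitem{AFO} J.-P. Aubin, H. Frankowska, and C. Olech, ``Controllability of convex processes,'' \emph{SIAM J. Control Optim.}, vol. 24, 1986.
\bibitem{EC} J. Eising and M. K. Camlibel, ``A geometric approach to convex processes: From reachability to stabilizability,'' arXiv:2106.05128, 2021.
\bibitem{CE} G. C. Calafiore and L. El Ghaoui, ``Implicit neural networks as static controllers: Certificates and performance separation,'' arXiv:2607.11122, 2026.
\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.
\bibitem{Log} H. Logemann, ``On the existence of finite-dimensional compensators for retarded and neutral systems,'' \emph{Int. J. Control}, vol. 43, 1986.
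\bibitem{Ovc} S. Ovchinnikov, ``Max-min representation of piecewise linear functions,'' \emph{Beitr. Algebra Geom.}, vol. 43, 2002.
\bibitem{DE} H. G. Diamond and M. Ess\'en, ``Functions with non-negative convolutions,'' \emph{J. Math. Anal. Appl.}, vol. 63, 1978.
\bibitem{YJB} D. C. Youla, H. A. Jabr, and J. J. Bongiorno, ``Modern Wiener--Hopf design of optimal controllers, Part II: The multivariable case,'' \emph{IEEE Trans. Autom. Control}, vol. 21, 1976.
\bibitem{Mar} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, 1985.
\bibitem{FB} M. Fu and B. R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
\bibitem{GC} P.-O. Gutman and M. Cwikel, ``Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states,'' \emph{IEEE Trans. Autom. Control}, vol. 31, 1986.
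\end{thebibliography}
\end{document}
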